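# Sharpening the classification margin bound on finite data sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Classifier ensemble; Classification margin; Ensemble pruning; Finite-sample bound

## Abstract

Cai, Zhang and Peng bounded the error of the best $k$-member committee from a pool of binary classifiers by a binomial tail averaged over the margins. Their tightness example needs an infinite sample space. We ask how much can be subtracted from the bound on a data set of $m$ examples. Suppose that all margins are at least $z/\sqrt k$, with $z>0$ fixed. For every $\varepsilon>0$ and all sufficiently large odd $k\le m$, some committee beats the corresponding binomial tail by $m^{-\varepsilon}\sqrt{k/m}$, however large the pool is. We construct pools in which no committee beats it by more than $2\sqrt{k\ln m/m}$. For fixed $k\equiv1\pmod 4$, $k\ge5$, and arbitrary margins in a fixed compact subinterval of $(0,1)$, we improve the bound by a term of order $m^{-1/2-1/(2k-4)}$. For $k=3$, cap sets give pools in which the improvement is only $O(m^{-0.68})$.

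## 1. Introduction

Ensemble methods such as boosting and random forests produce large pools of classifiers, and a small committee often has to be selected from the pool. The strength of a pool is usually described by its classification margins [4,11]. It is therefore natural to ask how accurate a committee the margins guarantee.

Cai, Zhang and Peng [5] gave an answer by the probabilistic method. A random committee of size $k$ misclassifies an example of margin $\alpha$ with probability $B(\alpha,k)$, a binomial tail, and the best committee is no worse than the average one. They showed that this bound is tight for positive margins, using infinitely many conditionally independent classifiers. The same tail is the guarantee of Freund's boost-by-majority algorithm [6], whose optimality is also shown on continuous sample spaces. Later studies describe how the average error varies with $k$ [3,9].

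Committees, however, are selected on finite data sets, where these extremal examples do not exist. The closest result for $m$ examples is due to Grønlund, Larsen and Mathiasen [7]. They show that a weighted vote of $k$ classifiers can preserve every margin to within $O(\sqrt{\log(2+m/k)/k})$, which gives zero error when all margins exceed this quantity. At margin $z/\sqrt k$ with $z$ fixed, this requires $k$ to be proportional to $m$. The bound for drawing without replacement in [5] improves on the binomial tail, but the improvement vanishes as the pool grows. For $k=o(m)$ and arbitrary pools, we know of no earlier improvement at this margin beyond rounding down to a multiple of $1/m$.

We show that, for large odd $k\le m$, the possible improvement at this margin is $\sqrt{k/m}$ up to a factor $m^{o(1)}$. The main work is to prove that *every* pool contains such a committee. This resembles the problem of beating a random assignment in constraint satisfaction, where moment comparisons suffice over bounded alphabets [1,8]. Here the alphabet is the pool, which is unbounded, and the variance of the error may come from rare bad committees. We borrow two ideas: the positivity of even powers of inner products, as in the Welch bound [12], and the device of assigning some variables at random before biasing the others [2].

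Section 2 gives the definitions and lists the results. Section 3 treats small committees and constructs the pools that limit any improvement. Section 4 treats large committees by a two-stage sampling algorithm and completes the main result. Section 5 concludes.

## 2. Problem formulation

We consider two-class problems and odd committee sizes $k\ge3$. The data set has $m$ labeled examples. The letters $x,y,w$ all denote examples, and $E_x$ is the uniform average over them. All errors are measured on this data set.

**Definition 1** (*Pool and margin*). A pool is a set $\Theta$ of classifiers with a probability distribution $\vartheta$. Let $e_x(\theta)\in\{0,1\}$ indicate that $\theta$ misclassifies $x$. Put $q_x=E_{\theta\sim\vartheta}\,e_x(\theta)$. The margin of $x$ is $mr(x)=1-2q_x$.

There are only $2^m$ error patterns, so we take $\Theta$ to be finite and $\vartheta$ to be positive. A committee $(\theta_1,\dots,\theta_k)$ may contain repetitions. Its error is

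$$L=E_x\,I\Big(\sum_{i=1}^k e_x(\theta_i)>k/2\Big).$$

The symbol $E$ without a subscript refers to independent draws from $\vartheta$. With $B(\alpha,k)=P(\mathrm{Bin}(k,\frac{1-\alpha}2)>k/2)$, the bound of [5] reads

$$\min L\le EL=E_xB(mr(x),k).\tag{1}$$

**Definition 2** (*Gain and worst-case error*). The gain of a pool is $\Delta=EL-\min L$. The worst-case error $V(m,k,\alpha)$ is the largest value of $\min L$ over pools with margin at least $\alpha$ on each of $m$ examples.

**Remark 1.** Margins can be lowered to any prescribed values by independently changing correct predictions into errors. This does not decrease $\min L$. Hence $B(\alpha,k)-V(m,k,\alpha)$ is the least gain among pools whose margins all equal $\alpha$.

Our results are as follows.

1. Fix $z>0$ and $\varepsilon>0$, and let $\alpha=z/\sqrt k$. This is the scale on which $B(\alpha,k)$ tends to a constant in $(0,1/2)$. For all sufficiently large odd $k$ and all $m\ge k$,
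$$m^{-\varepsilon}\sqrt{k/m}\;\le\;B(\alpha,k)-V(m,k,\alpha)\;\le\;2\sqrt{k\ln m/m}.\tag{2}$$
This is the main result (Proposition 8).
2. Fix $k\equiv1\pmod4$, $k\ge5$. For arbitrary margins in a fixed compact subinterval of $(0,1)$, the least gain is $\Omega(m^{-1/2-1/(2k-4)})$ and $O(\sqrt{\ln m/m})$ (Corollary 3 and Proposition 4).
3. For $k=3$, there are pools with margins in $[1/5,1/2]$ and gain $O(m^{-0.68})$ (Proposition 5).

## 3. Sample size and misclassification error

### 3.1. Expansion of the majority vote

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\vartheta)$. Put

$$\varphi_x=e_x-q_x,\qquad K(x,y)=\langle\varphi_x,\varphi_y\rangle,\qquad Z=L-EL.$$

Each $\varphi_x$ is centered, that is, it has mean zero. Also $|\varphi_x|\le1$, $|K|\le1$ and $K(x,x)=q_x(1-q_x)$.

Let $M(s)=P(\mathrm{Bin}(k,s)>k/2)$. The majority function is a symmetric multilinear polynomial whose value at $(s,\dots,s)$ is $M(s)$. Expanding it about $(q_x,\dots,q_x)$ gives

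$$Z=E_x\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}b_{|J|}(q_x)\prod_{i\in J}\varphi_x(\theta_i),\qquad b_i(q)=\frac{(k-i)!}{k!}M^{(i)}(q).\tag{3}$$

Write $\Phi$ for the standard normal distribution function.

**Lemma 1.**

(a) *For $0<q<1/2$, we have $|b_i(q)|\le2^i$ and $b_2(q)>0$. If $k\equiv1\pmod4$, then $b_{k-1}(q)<0$.*

(b) *Fix $z>0$ and $i\ge1$, and let $q=(1-z/\sqrt k)/2$. Then $k^{i/2}b_i(q)\to2^i\Phi^{(i)}(-z)$ as $k\to\infty$.*

(c) *For $z>0$, we have $\Phi''(-z)>0$, and $\Phi^{(j)}(-z)<0$ for infinitely many even $j$.*

**Proof.** (a) The coefficient $b_i$ is an average of $i$-fold differences of a $\{0,1\}$-valued function, so $|b_i|\le 2^i$. For $k=2n+1$,

$$M'(s)=k\binom{2n}{n}\Big(\frac14-\Big(s-\frac12\Big)^2\Big)^n.$$

Thus $M''>0$ on $(0,1/2)$, and $M^{(k-1)}(s)$ is a positive multiple of $(-1)^n(s-1/2)$.

(b) The derivative of $u\mapsto M(\frac12+\frac{u}{2\sqrt k})$ is $\frac{\sqrt k}{2}4^{-n}\binom{2n}{n}(1-u^2/k)^n$. It converges to $\Phi'(u)$ locally uniformly in the complex plane, so all its derivatives converge too. Evaluate them at $u=-z$.

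(c) First, $\Phi''(-z)=z\Phi'(z)>0$. The entire function

$$\Phi(-z+t)+\Phi(-z-t)=2\sum_{j\text{ even}}\Phi^{(j)}(-z)\,t^j/j!$$

is therefore nonconstant. It is bounded for real $t$, so it is not a polynomial. If only finitely many coefficients were negative, some positive coefficient would have higher degree than all of them. The function would then be unbounded as $t\to\infty$. □

### 3.2. Bounds for small committees

The next proof averages the inequality $Z+\Delta\ge0$ against a square. A negative coefficient of even order makes the highest-order term of the resulting third moment nonpositive. The other terms can then be bounded by the gain itself.

**Proposition 2.** *Let $j$ be even with $4\le j\le k$, and let $A\ge1$. Suppose that every example satisfies*

$$q_x(1-q_x)\ge1/A,\qquad b_2(q_x)\ge1/A,\qquad b_j(q_x)\le-1/A.$$

*Then $\Delta\ge3^{-j^2}A^{-2j}\,m^{-1/2-1/(2j-2)}$.*

**Proof.** For even $i$, put $S_i=E_{x,y}K(x,y)^i$. The terms with $x=y$ give

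$$S_{j-2}\ge S_j\ge A^{-j}/m.\tag{4}$$

Since $Z\ge-\Delta$ and $EZ=0$, we have $E|Z|\le2\Delta$. Take any $t:\Theta\to[-1,1]$ and let $\bar t=t-Et$, so that $|\bar t|\le2$. Evaluating $E[Z\bar t(\theta_1)]$ and $E[Z\bar t(\theta_1)\bar t(\theta_2)]$ by (3) gives

$$\big|E_x\,b_1(q_x)\langle\varphi_x,t\rangle\big|\le4\Delta,\qquad E_x\langle\varphi_x,t\rangle^2\le8A\Delta.\tag{5}$$

In particular, the choice $t=\varphi_y$ gives $S_2\le8A\Delta$.

Define $Y=E_y\prod_{i=1}^j\varphi_y(\theta_i)$. Then

$$EY=0,\qquad EY^2=S_j,\qquad E[ZY]=E_{x,y}\,b_j(q_x)K(x,y)^j\le-S_j/A.\tag{6}$$

Abbreviate $T=\langle\varphi_x,\varphi_y\varphi_w\rangle$ and $K=K(y,w)$. Only sets $J\subseteq\{1,\dots,j\}$ in (3) contribute to $E[ZY^2]$, and so

$$E[ZY^2]=E_{x,y,w}\sum_{i=1}^j\binom ji b_i(q_x)\,T^iK^{j-i}.\tag{7}$$

By (5) with $t=\varphi_y\varphi_w$, the term $i=1$ contributes at most $4j\Delta S_{j-2}$.

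Let $H$ be the sum of the terms with $i\ge2$, for fixed $x,y,w$, and put $R=3^jA$. We claim that

$$H\le3^jR^{j-2}\,T^2K^{j-2}.\tag{8}$$

If $|T|<R|K|$, this follows term by term from $|b_i|\le2^i$. If $|T|\ge R|K|$, the terms with $i<j$ total at most $3^jT^j/R=T^j/A$, while the term $i=j$ is at most $-T^j/A$. Then $H\le0$, and (8) holds because $j$ is even.

By (5), $E_xT^2\le8A\Delta$ for all $y,w$. Hence (7) and (8) give

$$E[ZY^2]\le(4j+8R^{j-1})\Delta S_{j-2}.\tag{9}$$

Now take $\tau=S_{j-2}^{-1/2}$. By (4), (6) and (9),

$$0\le E[(Z+\Delta)(1+\tau Y)^2]\le-\frac{2\tau S_j}{A}+(2+4j+8R^{j-1})\Delta.$$

Therefore $S_j\le5AR^{j-1}\Delta\sqrt{S_{j-2}}\le R^j\Delta\sqrt{S_{j-2}}$.

Hölder's inequality gives $S_{j-2}\le S_2^{2/(j-2)}S_j^{(j-4)/(j-2)}$. Substituting this and raising to the power $j-2$, we obtain

$$S_j^{j/2}\le(R^j\Delta)^{j-2}S_2\le(R^j\Delta)^{j-1}.$$

The result now follows from (4). □

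**Corollary 3.** *Fix $k\ge5$ with $k\equiv1\pmod4$, and $0<\alpha_0\le\alpha_1<1$. There is $c=c(k,\alpha_0,\alpha_1)>0$ such that every pool with margins in $[\alpha_0,\alpha_1]$ satisfies*

$$\min L\le E_xB(mr(x),k)-c\,m^{-1/2-1/(2k-4)}.$$

**Proof.** Take $j=k-1$. By Lemma 1(a) and compactness, the hypotheses of Proposition 2 hold with $A$ depending only on $k,\alpha_0,\alpha_1$. □

### 3.3. The tightness property

We next construct pools with small gain.

**Proposition 4.** *Let $k$ be odd with $3\le k\le m$, and prescribe a margin $\alpha_x\in[0,1]$ for each example. Some pool has exactly these margins and $\Delta\le2\sqrt{k\ln m/m}$.*

**Proof.** Put $N=km$ and $q_x=(1-\alpha_x)/2$, and take $N$ equally likely classifiers. Independently for each $x$, choose a uniformly random set of $\lfloor Nq_x\rfloor$ classifiers to err on $x$.

Fix a committee and an example $x$. The errors of the distinct members form a sample without replacement. Their law is within total variation distance $\binom k2/N+k/N\le k/m$ of independent Bernoulli$(q_x)$ variables.

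With independent errors, the committee errs with probability at least $B(\alpha_x,k)$, as observed in [5]. To see this, add dummy variables so that there are $k$ independent bits. The committee errs on exactly one pattern of each complementary pair. Simple majority errs on the less likely pattern of each pair, because $q_x\le1/2$.

Thus the committee's error has mean at least $E_xB(\alpha_x,k)-k/m$ over the construction. By Hoeffding's inequality, it falls more than $\sqrt{k\ln N/(2m)}$ below its mean with probability at most $N^{-k}$. Up to order, there are fewer than $N^k$ committees. Hence some outcome satisfies

$$\min L\ge E_xB(\alpha_x,k)-\frac km-\sqrt{\frac{k\ln(km)}{2m}}\ge E_xB(\alpha_x,k)-2\sqrt{\frac{k\ln m}{m}}.$$

Its margins are at least $\alpha_x$. Lower them to $\alpha_x$ by Remark 1. □

For three classifiers the gain can be smaller by a power of $m$.

**Proposition 5.** *Let $k=3$. For infinitely many $m$, there is a pool with margins in $[1/5,1/2]$ and $\Delta=O(m^{-0.68})$.*

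**Proof.** A cap in $\mathbb F_3^n$ is a set in which no three distinct elements sum to zero. There is a cap of size 20 in $\mathbb F_3^4$ [10], and its $t$th Cartesian power is a cap of size $N=20^t$. Prefix each of its vectors with a coordinate 1. Any three of the resulting vectors $v$ are linearly independent.

Let the examples be the $m=3\cdot81^t$ points of $\mathbb F_3^{4t+1}$. Take one classifier for each $v$, all equally likely, which errs on $x$ when $v\cdot x=s_v$. For any shifts $s_v$, three distinct classifiers have committee error $M(1/3)=7/27$. A committee with a repetition has error $1/3$. Also $E_xq_x=1/3$.

Choose the shifts independently and uniformly, so that $Nq_x\sim\mathrm{Bin}(N,1/3)$. For large $t$, the inequalities of Hoeffding and Markov give shifts for which all $q_x\in[1/4,2/5]$ and $E_x(q_x-1/3)^2\le1/N$. Since $M''\le6$, we get $EL\le7/27+3/N$. Thus $\Delta\le3/N$, and $\log_{81}20>0.68$. □

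**Remark 2.** In these pools, the terms with $|J|=2$ in (3) already give $L$ a standard deviation $\Omega(m^{-1/2})$. The gain can therefore be much smaller than the standard deviation.

## 4. Improving the accuracy of large committees

The bound in Proposition 2 deteriorates as $k$ grows, whereas (2) grows like $\sqrt k$. We obtain this factor by sampling the committee in two stages.

Throughout this section, all margins equal $\alpha=z/\sqrt k$ unless stated otherwise. We take $k$ large enough that $q=(1-\alpha)/2\ge3/8$, and write $b_i=b_i(q)$.

### 4.1. Algorithm framework

Fix $\ell$ with $2\le\ell<k$, and let $U=(\theta_1,\dots,\theta_{k-\ell})$. Let $\Psi_x(s)$ be the probability, given $U$, that $x$ is misclassified when each of the other $\ell$ members errs independently with probability $s$.

Define a positive semidefinite operator $C$ on $L^2(\vartheta)$, of norm at most 1, by

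$$Cf=E_x\langle f,\varphi_x\rangle\varphi_x.$$

The procedure in Table 1 solves one convex quadratic program, with objective

$$W_U(f)=E_x\Psi_x'(q)\langle f,\varphi_x\rangle+4\ell\langle f,Cf\rangle.$$

**Table 1.** Two-stage sampling.

| Step | Action |
|---|---|
| First stage | Draw $k-\ell$ classifiers $U$ independently from $\vartheta$. |
| Optimization | Minimize $W_U(f)$ over centered $f:\Theta\to[-1/2,1/2]$. |
| Second stage | Draw $\ell$ classifiers independently from $(1+f)\vartheta$. |
| Output | The majority vote of all $k$ classifiers. |

Put $\Gamma=-E\min_fW_U(f)$, with the minimum taken as in Table 1. When a function $f(U;\theta)$ appears as a scalar random variable, we set $\theta=\theta_k$. Inner products act on $\theta$ with $U$ fixed.

**Lemma 6.**

(a) *The expected error of the output is at most $B(\alpha,k)-\Gamma$. In particular, $\Delta\ge\Gamma$.*

(b) *Let $f(U;\cdot)$ be centered for every $U$, and put $\rho^2=E[f^2I(|f|>1/4)]$. Then*

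$$\Gamma\ge\ell\,|E[Zf]|-8\ell\,E\langle f,Cf\rangle-\ell(\rho+8\rho^2).$$

**Proof.** (a) A second-stage classifier errs on $x$ with probability $q+\langle f,\varphi_x\rangle$. This lies in $[1/8,3/4]$, since $|\langle f,\varphi_x\rangle|\le q(1-q)\le1/4$.

Expand the vote in the last $\ell$ error bits about $s$, as in (3). Its variance is at most $1/4$, so the terms of degree two give

$$\binom\ell2\Big(\frac{\Psi_x''(s)}{\ell(\ell-1)}\Big)^2s^2(1-s)^2\le\frac14.$$

Hence $|\Psi_x''|\le7\ell$ on $[1/8,3/4]$. By Taylor's theorem, the expected error given $U$ is at most $E_x\Psi_x(q)+W_U(f)$. The first term has mean $B(\alpha,k)$.

(b) Let $\tilde f$ be $fI(|f|\le1/4)$ minus its mean over $\theta$. Both $\tilde f$ and $-\tilde f$ are feasible, and $E(f-\tilde f)^2\le\rho^2$.

Given $U$, the coefficient of $\varphi_x(\theta_k)$ in the vote at $x$ is $\Psi_x'(q)/\ell$. Therefore

$$EW_U(\pm\tilde f)=\pm\ell E[Z\tilde f]+4\ell E\langle\tilde f,C\tilde f\rangle.$$

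Choose the better sign. Then use $|E[Z\tilde f]|\ge|E[Zf]|-\rho$ and $E\langle\tilde f,C\tilde f\rangle\le2E\langle f,Cf\rangle+2\rho^2$. □

### 4.2. The gain of two-stage sampling

We use two choices of $f$, according to the spectrum of $C$. When the eigenvalues are large, it suffices to avoid classifiers that resemble those already drawn. When they are small, changing the sampling distribution costs little, and we can exploit correlations of high order.

**Proposition 7.** *Fix $z>0$ and $\delta,\varepsilon\in(0,1]$. There are integers $j$ and $m_0$ with the following property. If $m\ge m_0$, $k$ is odd, $m^\delta\le k\le m$, and all margins equal $z/\sqrt k$, then the procedure with $\ell=\lfloor k/j\rfloor$ has $\Gamma\ge m^{-\varepsilon}\sqrt{k/m}$.*

**Proof.** Put $\gamma=\varepsilon/4$ and $\sigma=\sqrt{k/m}\le1$. Choose an even integer $p\ge6/\gamma$. By Lemma 1(c), there is an even $j$ such that

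$$j>1/\gamma,\qquad\delta(j-1)\ge p/2,\qquad\Phi^{(j)}(-z)<0.$$

Write $d=j-1$. Below, $m$ is large. Implied constants, and positive constants $c$ that may change between lines, depend only on $z,\delta,\varepsilon$. By Lemma 1(b),

$$\ell\ge ck,\qquad b_2\ge c/k,\qquad|b_j|\ge ck^{-j/2}.$$

Call $f$ *admissible* if it is centered in $\theta$ and $Ef^p=O(m^{-\gamma p})$. For such $f$ we have $\rho^2\le4^{p-2}Ef^p=O(m^{-6})$, so Lemma 6 gives

$$\Gamma\ge\ell|E[Zf]|-8kE\langle f,Cf\rangle-O(m^{-2}).\tag{10}$$

Let $\lambda_n$ be the positive eigenvalues of $C$, with orthonormal eigenfunctions $u_n$. These eigenfunctions span the same space as the $\varphi_y$, so they are centered. Moreover,

$$E_y\langle\varphi_y,u_n\rangle\langle\varphi_y,u_{n'}\rangle=\lambda_nI(n=n'),\qquad\sum_n\lambda_nu_n(\theta)^2=E_y\varphi_y(\theta)^2\le1\tag{11}$$

for every $\theta$. Define

$$Q=\sum_n\frac{k\lambda_n^2}{1+k\lambda_n}.$$

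*Case 1: $Q\ge m^{-2\gamma}\sigma$.* Put

$$\kappa(\theta',\theta)=\sum_n\frac{\lambda_n}{1+k\lambda_n}u_n(\theta')u_n(\theta),\qquad f=m^{-\gamma}\sum_{i=1}^{\ell}\kappa(\theta_i,\theta).$$

By (11), $|\kappa|\le1$ and $\|\kappa(\cdot,\theta)\|^2\le1/k$. For fixed $\theta$, the last sum thus consists of independent centered terms, bounded by 1, with total variance at most 1. Its $p$th moment is $O(1)$ by Bernstein's inequality, so $f$ is admissible.

From (3) and (11),

$$\ell E[Zf]=m^{-\gamma}\ell^2b_2\,Q/k\ge cm^{-\gamma}Q,$$

$$kE\langle f,Cf\rangle=m^{-2\gamma}k\ell\sum_n\frac{\lambda_n^3}{(1+k\lambda_n)^2}\le m^{-2\gamma}Q.$$

Hence (10) gives $\Gamma\ge cm^{-3\gamma}\sigma$.

*Case 2: $Q<m^{-2\gamma}\sigma$.* Put

$$\psi_y=(\mathrm{Id}+kC)^{-1}\varphi_y,\qquad Q_y=\|\varphi_y-\psi_y\|^2+k\langle\psi_y,C\psi_y\rangle.$$

Each $\psi_y$ is centered. By (11), $E_yQ_y=Q$, and $E_y\psi_y(\theta)^2\le1$ for every $\theta$. At least half of the examples satisfy $Q_y\le2Q$. Define

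$$r_y=E_xK(x,y)^j,\qquad a_y=r_y^{-1/2}I(Q_y\le2Q).$$

The term $x=y$ gives $r_y\ge5^{-j}/m$, so $a_y=O(\sqrt m)$. By Hölder's inequality,

$$E_x|K(x,y)|^d\le r_y^{1-1/j}\le5m^{1/j}r_y.\tag{12}$$

For any real numbers $v_y$, the inequality $2|a_yv_ya_wv_w|\le a_y^2v_y^2+a_w^2v_w^2$ and (12) imply

$$E_{y,w}\,a_ya_w|K(y,w)|^d\,|v_yv_w|\le5m^{1/j}E_yv_y^2.\tag{13}$$

Choose $d$ disjoint blocks $J_1,\dots,J_d$ of $\ell$ first-stage positions, and set

$$g_y^{(s)}=\ell^{-1/2}\sum_{i\in J_s}\varphi_y(\theta_i),\qquad G(U;\theta)=E_y\,a_y\psi_y(\theta)\prod_{s=1}^dg_y^{(s)}.$$

We need three estimates for $G$.

*The linear term.* In $E[ZG]$, a set $J$ from (3) contributes only if it consists of position $k$ and one position from each block. Thus

$$E[ZG]=\ell^{d/2}b_j\,E_y\,a_yE_x\big[K(x,y)^d\langle\varphi_x,\psi_y\rangle\big].$$

If $a_y\ne0$, then $\|\varphi_x\|\le1/2$ gives

$$|\langle\varphi_x,\psi_y\rangle-K(x,y)|\le\tfrac12\sqrt{2Q}\le m^{-\gamma}.$$

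By (12), the inner average is then at least $r_y(1-5m^{1/j-\gamma})\ge r_y/2$. For at least half of the examples, $a_yr_y=\sqrt{r_y}\ge c/\sqrt m$. Since $\ell^{1+d/2}|b_j|\ge c\sqrt k$, we obtain

$$\ell|E[ZG]|\ge c\sigma.\tag{14}$$

*The quadratic term.* We have $E[g_y^{(s)}g_w^{(s)}]=K(y,w)$ and $k|\langle\psi_y,C\psi_w\rangle|\le\sqrt{Q_yQ_w}$. Hence (13) gives

$$kE\langle G,CG\rangle\le5m^{1/j}Q.\tag{15}$$

*The $p$th moment.* Expand $E\prod_{i=1}^pg_{y_i}^{(1)}$ as a sum over maps from $\{1,\dots,p\}$ to $J_1$. A map that uses some position exactly once contributes zero. The maps that use each of their positions exactly twice correspond to pairings $\pi$ of $\{1,\dots,p\}$. All remaining maps use at most $p/2-1$ positions and contribute $O(1/\ell)$ in total. Therefore

$$\Big|E\prod_{i=1}^pg_{y_i}^{(1)}\Big|^d=O\Big(\sum_\pi\prod_{\{i,i'\}\in\pi}|K(y_i,y_{i'})|^d+\ell^{-d}\Big).$$

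The blocks are independent, so for fixed $\theta$,

$$E_UG^p=E_{y_1,\dots,y_p}\Big[\prod_{i=1}^pa_{y_i}\psi_{y_i}(\theta)\cdot\Big(E\prod_{i=1}^pg_{y_i}^{(1)}\Big)^d\Big].$$

Apply (13) with $v_y=\psi_y(\theta)$ to each pair in each pairing. For the remainder, use $E_ya_y|\psi_y(\theta)|=O(\sqrt m)$. Since $\delta d\ge p/2$, this gives

$$EG^p=O\big(m^{p/(2j)}+\ell^{-d}m^{p/2}\big)=O(m^{p/(2j)}).\tag{16}$$

By (16), $f=m^{-2\gamma}G$ is admissible. Substituting (14) and (15) into (10),

$$\Gamma\ge cm^{-2\gamma}\sigma-40m^{-4\gamma+1/j}Q-O(m^{-2})\ge cm^{-2\gamma}\sigma.$$

In both cases, $\Gamma\ge m^{-4\gamma}\sigma=m^{-\varepsilon}\sqrt{k/m}$ for large $m$. □

### 4.3. The worst-case error

The ranges covered by Propositions 2 and 7 can now be joined.

**Proposition 8.** *For every $z>0$ and $\varepsilon>0$, there is $k_0$ such that, for all odd $k\ge k_0$ and all $m\ge k$, with $\alpha=z/\sqrt k$,*

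$$m^{-\varepsilon}\sqrt{k/m}\le B(\alpha,k)-V(m,k,\alpha)\le2\sqrt{k\ln m/m}.$$

**Proof.** The upper bound follows from Proposition 4. For the lower bound, assume that $\varepsilon\le1$. By Remark 1, we may also assume that all margins equal $\alpha$.

By Lemma 1(c), choose an even $j\ge4$ with $\Phi^{(j)}(-z)<0$ and $1/(2j-2)\le\varepsilon/3$. By Lemma 1(b), Proposition 2 applies for large $k$ with $A=O(k^{j/2})$. Hence

$$\Delta\ge c\,k^{-j^2}m^{-1/2-\varepsilon/3},$$

where $c>0$ depends only on $z$ and $\varepsilon$.

Put $\delta=\varepsilon/(3j^2+3)$. If $k\le m^\delta$, the last bound is at least $c\,m^{-2\varepsilon/3}\sqrt{k/m}$, which suffices for large $m$. If $k>m^\delta$, apply Proposition 7 and Lemma 6(a). Since $m\ge k\ge k_0$, a large enough $k_0$ meets all the size requirements. □

## 5. Conclusions

At minimum margin $z/\sqrt k$, with $z$ fixed and $k\le m$ large and odd, the bound of Cai, Zhang and Peng can be lowered by $\sqrt{k/m}$ and by no more, up to a factor $m^{o(1)}$. The improvement holds for every pool. When the margins are equal and $k$ is at least a fixed power of $m$, two rounds of sampling and one convex quadratic program attain it in expectation. For fixed $k\equiv1\pmod4$, we also improved the bound for arbitrary margins bounded away from 0 and 1.

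These results are asymptotic, their constants have not been optimized, and they concern the error on the given data set. Three questions remain open: whether the factor $m^{-\varepsilon}$ can be removed, whether Corollary 3 extends to $k\equiv3\pmod4$ with $k\ge7$, and what the exact exponent is for each fixed $k$.
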